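\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Lf}[1]{\Vert #1\Vert_{L^4}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\gh}{\widehat{\nabla f}}
\newcommand{\cA}{\bm{\mathcal A}}
\newcommand{\cB}{\bm{\mathcal B}}
\newcommand{\cL}{\bm{\mathcal L}}
\newcommand{\cM}{\bm{\mathcal M}}
\DeclareMathOperator{\bvec}{bvec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the MSD Theorem for Diffusion Learning with Partial Participation and Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local updates and partial participation allow a network of unreliable agents to run diffusion learning with little communication. Rizk, Yuan, and Sayed derived the steady-state mean-square deviation (MSD) of this algorithm from a chain of four stability and approximation theorems. This paper gives a short, self-contained proof of their MSD theorem. A contraction provides a stationary law, and the result follows from three scalar moments that one block of iterations leaves unchanged. The argument needs no assumption on the noise covariance, applies to each agent separately, always gives a remainder of order $\mu^{3/2}$ in the step-size $\mu$, and reduces the leading term to an explicit trace. We also correct two factors in the printed MSD expression, and show by example that both corrections are necessary.
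\end{abstract}

\begin{IEEEkeywords}
diffusion learning, local updates, partial participation, mean-square deviation, stationary distribution
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{gents} that learn with a constant step-size keep fluctuating around the optimal model. The mean-square deviation (MSD) measures these fluctuations, and an expression for it shows what each design choice costs in accuracy. Two such choices matter on edge devices: agents may take several local steps between exchanges, and they may skip some exchanges altogether.

MSD expressions are classical for diffusion strategies that communicate at every step, both synchronous \cite{sayed,chen} and asynchronous \cite{zhao}. Rizk, Yuan, and Sayed \cite{rys,rysconf} extended this theory to local updates with partial participation, and their main result is the expression in \cite[Theorem~5]{rys}. Its proof follows the plan of \cite{sayed,zhao}. After a Jordan decomposition of the random combination matrix, four pairs of coupled recursions give second-order stability, fourth-order stability, closeness to a linear long-term model, and stability of that model. The covariance of the long-term model is then computed and perturbed, under a H\"older condition on the noise covariance.

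A second line of work treats constant step-size algorithms as Markov chains \cite{pflug,ddb,cmm}. The closest results are the first-order expansions of Mangold \emph{et al.}\ \cite{mangold} for federated averaging, and of Versini \emph{et al.}\ \cite{versini} for decentralized stochastic gradient descent without local updates. Both assume full participation and bounded third derivatives, so neither contains the theorem of \cite{rys}. Both first analyze the noiseless algorithm and then expand matrix-valued moments.

We adopt the Markov chain view and shorten the analysis through two observations. First, the contraction that produces the stationary law also bounds its fourth moment by a constant. This crude bound already forces the agents to agree to within $O(\mu)$, so no coupled recursions arise. Second, the long-term model, with its noise evaluated at the optimum, is the same algorithm run on quadratic losses. One MSD formula therefore covers both processes, and their trajectories need not be compared.

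The individual tools are known. We construct the stationary law by backward iteration \cite{df}, using a contraction as in \cite{ddb,mangold,versini}. We track the network centroid as in \cite{chen}, and choose a weighted norm as in the energy arguments of \cite{sayed}. Showing that the state stays near a subspace, and then setting the drift of a test function to zero, is the drift method of \cite{es}; drift identities were applied to stochastic gradient descent in \cite{cmm}. Our contributions are as follows:
\begin{itemize}
\item We prove the stability and MSD theorems of \cite{rys} without using any result of that paper. Beyond elementary inequalities, we use only the co-coercivity of smooth convex functions and the Perron--Frobenius theorem.
\item We remove the assumption on the noise covariance, and give an explicit trace formula for every agent with remainder $O(\mu^{3/2})$.
\item We correct two factors in the expression printed in \cite{rys}. With either factor left as printed, the statement is false.
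\end{itemize}

\noindent\textbf{Notation.} Random quantities are in boldface, $\eqd$ is equality in law, and $\Vert\cdot\Vert$ is the Euclidean or spectral norm. We write $\Lf{\bm x}=(\E\Vert\bm x\Vert^4)^{1/4}$. The constant $C$ may change from line to line. Like the constants in $O(\cdot)$, it may depend on all problem data except the step-size and the initialization. The block operations $\otimes_b$ and $\bvec$ are the Kronecker product and vectorization up to a fixed permutation, with $u\otimes_b v=\bvec(vu^\top)$ and $(X\otimes_b Y)(u\otimes_b v)=Xu\otimes_b Yv$.

\section{Problem Setup and Diffusion Learning}

Each of $K$ agents holds a finite dataset $\{x_{k,n}\}_{n=1}^{N_k}$ and is active with probability $q_k$. We take $q_{\min}=\min_k q_k>0$, as is implicit in \cite{rys}, since an agent with $q_k=0$ never moves. With $T\ge1$ local updates per block, the target $w^o\in\mathbb R^M$ is the minimizer of
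\begin{equation}
f(w)=\frac TK\sum_{k=1}^K q_kJ_k(w),\qquad J_k(w)=\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}).
\end{equation}
We keep the first three assumptions of \cite{rys}.

\begin{assumption}[\textsc{Combination matrix}]\label{as:A}
The matrix $A=[a_{\ell k}]\in\mathbb R^{K\times K}$ is nonnegative, symmetric, and primitive, and $A\one=\one$.
\end{assumption}

\begin{assumption}[\textsc{Risks and losses}]\label{as:Q}
Each $J_k$ is $\nu$-strongly convex with $\nu>0$. Each $Q_k(\cdot\,;x_{k,n})$ is convex and twice differentiable, with $\delta$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[\textsc{Hessians near the optimum}]\label{as:H}
For all $w$ in some ball around $w^o$, $\Vert\nabla^2J_k(w)-\nabla^2J_k(w^o)\Vert\le\kappa\Vert w-w^o\Vert$.
\end{assumption}

One block of the algorithm draws activity indicators $\bm\theta_k\sim\mathrm{Bernoulli}(q_k)$ and uniform samples $\bm x_{k,1},\dots,\bm x_{k,T}$ from each dataset, all independently. Only links between active agents are kept:
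\begin{equation}
\bm a_{\ell k}=\bm\theta_\ell\bm\theta_k a_{\ell k}\quad(\ell\ne k),\qquad \bm a_{kk}=1-\sum_{\ell\ne k}\bm a_{\ell k}.
\end{equation}
The matrix $\bm A=[\bm a_{\ell k}]$ is symmetric and doubly stochastic, so $\cA=\bm A\otimes I_M$ has norm one. The block sends the network state $W=\col\{w_k\}$ to $\bm F(W)$, where
\begin{align}
\bm\psi_{k,0}&=w_k,\qquad \bm\psi_{k,t}=\bm\psi_{k,t-1}-\mu\bm\theta_k\nabla Q_k(\bm\psi_{k,t-1};\bm x_{k,t}),\quad 1\le t\le T,\label{eq:local}\\
\bm F(W)&=\cA\bm\Psi_T,\qquad \bm\Psi_t=\col\{\bm\psi_{k,t}\}.
\end{align}
Applying independent copies of $\bm F$ in succession is Algorithm~1 of \cite{rys}. We denote the model of agent $k$ after $i$ blocks by $\bm w_{k,iT}$, and its error by $\widetilde{\bm w}_{k,iT}=w^o-\bm w_{k,iT}$. Throughout, the initial state is any deterministic vector and $0<\mu\le1/\delta$.

The results are expressed through the following quantities at the optimum:
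\begin{equation}
H_k=\nabla^2J_k(w^o),\quad b_k=-\nabla J_k(w^o),\quad \bm s_{k,t}=\nabla Q_k(w^o;\bm x_{k,t})+b_k,\quad R_k=\E\,\bm s_{k,t}\bm s_{k,t}^\top.
\end{equation}
They satisfy $\nu I\le H_k\le\delta I$, $\E\bm s_{k,t}=0$, and $\sum_kq_kb_k=0$.

\section{Stability Analysis}

We first pass to the limit $i\to\infty$, so that all later arguments concern a single block.

\begin{lemma}[\textsc{Stationary state}]\label{lem:stat}
Under Assumptions~\ref{as:A} and~\ref{as:Q}, there is a random vector $\bm W=\col\{\bm w_k\}$, independent of $\bm F$, such that $\bm F(\bm W)\eqd\bm W$, $\Lf{\bm W}=O(1)$, and
\begin{equation}\label{eq:lim}
\lim_{i\to\infty}\E\Vert\widetilde{\bm w}_{k,iT}\Vert^p=\E\Vert w^o-\bm w_k\Vert^p,\qquad p=2,4.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

Now start the block from $\bm W$. Define the centroid and a stochastic gradient of $f$ by
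\begin{equation}
\bm c=\frac1K\sum_{k=1}^K\bm w_k,\qquad \gh(w)=\frac1K\sum_{k=1}^K\sum_{t=1}^T\bm\theta_k\nabla Q_k(w;\bm x_{k,t}).
\end{equation}
The random map $\gh$ is $T\delta$-Lipschitz, is independent of $\bm c$, and has mean $\nabla f$. The next lemma says that a block acts on the centroid almost as one stochastic gradient step on $f$.

\begin{lemma}[\textsc{Reduction to the centroid}]\label{lem:cent}
Under Assumptions~\ref{as:A} and~\ref{as:Q}, $\Lf{\bm w_k-\bm c}=O(\mu)$ for every $k$. Moreover, there is a random vector $\bm g$ with
\begin{equation}\label{eq:cent}
\bm c-\mu\bm g\eqd\bm c,\qquad \Lf{\bm g-\gh(\bm c)}=O(\mu).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cent}.
\end{proof}

Equating the fourth moments of $\bm c-\mu\bm g$ and $\bm c$ gives both stability results \cite[Theorems~1 and~2]{rys} at once.

\begin{theorem}[\textsc{Second- and fourth-order stability}]\label{th:stab}
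Under Assumptions~\ref{as:A} and~\ref{as:Q}, $\Lf{\bm c-w^o}=O(\sqrt\mu)$. For every agent $k$,
\begin{equation}
\lim_{i\to\infty}\E\Vert\widetilde{\bm w}_{k,iT}\Vert^2=O(\mu),\qquad \lim_{i\to\infty}\E\Vert\widetilde{\bm w}_{k,iT}\Vert^4=O(\mu^2).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\section{Performance Analysis}

\subsection{Explicit MSD Expression}

Equating instead the second moments, weighted by the inverse Hessian of $f$, identifies the leading term of the error.

\begin{theorem}[\textsc{MSD of each agent}]\label{th:trace}
Under Assumptions~\ref{as:A}--\ref{as:H}, every agent $k$ satisfies
\begin{equation}\label{eq:trace}
\lim_{i\to\infty}\E\Vert\widetilde{\bm w}_{k,iT}\Vert^2=\frac{\mu}{2K}\Tr\bigg[\Big(\sum_{\ell=1}^Kq_\ell H_\ell\Big)^{-1}\sum_{\ell=1}^Kq_\ell\Big(R_\ell+T(1-q_\ell)b_\ell b_\ell^\top\Big)\bigg]+O(\mu^{3/2}).
\end{equation}
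\end{theorem}
\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\begin{remark}[\textsc{Role of the local updates}]
The leading term does not involve $A$, and it involves $T$ only through $T(1-q_\ell)b_\ell b_\ell^\top$. To first order, local updates therefore cost nothing if all agents are always active, or if all risks have the same minimizer. This agrees with the full-participation expansions of \cite{mangold,versini}. A participation term proportional to $T$ also appears in the upper bounds of \cite{fedvarp}.
\end{remark}

\subsection{Long-term Model Expression}

We now turn to the form in which \cite{rys} states the result. Let $\mathcal H=\diag\{H_k\}$, $\mathcal R=\diag\{R_k\}$, $b=\col\{b_k\}$, $\cM=\mu\diag\{\bm\theta_kI_M\}$, and
\begin{equation}
\cB_t=\cA(I-\cM\mathcal H)^t,\qquad \cL_t=\cB_t\cM,\qquad \cL=\sum_{t=0}^{T-1}\cL_t,\qquad \mathcal G=\E[\cB_T\otimes_b\cB_T].
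\end{equation}
The first two steady-state moments of the linearized error recursion lead to the vectors
\begin{align}
\bar e&=-(I-\E\cB_T)^{-1}\,\E[\cL]\,b,\label{eq:mean}\\
z&=(I-\mathcal G)^{-1}\Big(\E[\cL\otimes_b\cL](b\otimes_b b)+\sum_{t=0}^{T-1}\E[\cL_t\otimes_b\cL_t]\bvec(\mathcal R)-2\,\E[\cB_T\otimes_b\cL](\bar e\otimes_b b)\Big).\label{eq:z}
\end{align}

\begin{theorem}[\textsc{Steady-state MSD}]\label{th:main}
Under Assumptions~\ref{as:A}--\ref{as:H}, the inverses in \eqref{eq:mean} and \eqref{eq:z} exist, and
\begin{equation}\label{eq:main}
\mathrm{MSD}=\lim_{i\to\infty}\frac1K\sum_{k=1}^K\E\Vert\widetilde{\bm w}_{k,iT}\Vert^2=\frac1Kz^\top\bvec(I_{KM})+O(\mu^{3/2}).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This is \cite[Theorem~5]{rys}, with $z$ corrected as described next. The remainder there is $O(\mu^\alpha)$ with $\alpha=1+\frac12\min\{1,\alpha_s\}$, where $\alpha_s$ is the assumed H\"older exponent of the noise covariance. Since $\alpha\le3/2$, the remainder in \eqref{eq:main} is at least as sharp.

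\begin{remark}[\textsc{Two corrections}]\label{rem:corr}
The vector printed in \cite[Appendix~H]{rys} differs from \eqref{eq:mean}--\eqref{eq:z} in two places.
\begin{enumerate}
\item[(a)] It multiplies $\bvec(\mathcal R)$ by $\E[\cL\otimes_b\cL]$. This treats the $T$ independent noise samples of a block as one repeated sample.
\item[(b)] It uses $\mu\sum_{t=0}^{T-1}\E\cB_t$ in place of $\E\cL$ in \eqref{eq:mean}. This drops the activity indicators from the last factor $\cM$.
\end{enumerate}
Difference (a) disappears when $T=1$, and (b) disappears when all $q_k=1$. In general, either one can change the value by an amount of order $\mu$ and so make \eqref{eq:main} false. Appendix~\ref{app:ex} gives an example of each.
\end{remark}

\begin{remark}[\textsc{Sampling a fixed number of agents}]
In a variant from \cite[Section~IV]{rys}, a uniformly random set of $S\ge2$ agents is active, and these agents average their models. Our proofs use the law of $\bm A$ and the independence among the $\bm\theta_k$ only in \eqref{eq:mix} and \eqref{eq:cov}. In the variant, $\bm A$ is an orthogonal projection whose mean is $\frac{K-S}{K-1}I$ on $\one^\perp$, so \eqref{eq:mix} holds with $\lambda^4=\frac{K-S}{K-1}$. Also, $q_k=q=S/K$, $\sum_kb_k=0$, and distinct indicators have covariance $-q(1-q)/(K-1)$. All results thus remain valid, with $1-q_\ell$ replaced by $\frac{K-S}{K-1}$ in \eqref{eq:trace} and \eqref{eq:cov}.
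\end{remark}

\section{Conclusion}

In steady state, one block of diffusion learning preserves the fourth moment of the disagreement, the fourth moment of the centroid error, and a weighted second moment of that error. These three facts give, in turn, agreement, stability, and the MSD. The resulting formula shows that local updates affect the leading error only when agents with different minimizers participate intermittently.

\appendices

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

In all appendices we translate the origin so that $w^o=0$. The datasets are finite and the gradients are Lipschitz, so $\Vert\nabla Q_k(w;x_{k,n})\Vert\le C(1+\Vert w\Vert)$. Induction on $t$ in \eqref{eq:local} then gives
\begin{equation}\label{eq:move}
\Vert\bm\Psi_t-W\Vert\le C\mu(1+\Vert W\Vert),\qquad 0\le t\le T.
\end{equation}

For a convex function $Q$ with $\delta$-Lipschitz gradient, the difference $\Delta=\nabla Q(u)-\nabla Q(v)$ satisfies $\Vert\Delta\Vert^2\le\delta(u-v)^\top\Delta$ \cite[Theorem~2.1.5]{nesterov}. Hence, for $\theta\in\{0,1\}$ and $\mu\le1/\delta$,
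\begin{equation}
\Vert u-v-\mu\theta\Delta\Vert^2\le\Vert u-v\Vert^2-\mu\theta(u-v)^\top\Delta\le\Vert u-v\Vert^2.
\end{equation}
Run one block from two fixed states $U,V$ with the same draws. Neither a local step nor the combination step increases the distance between the runs. By strong convexity of the $J_k$, the first local step multiplies the mean-square distance by at most $1-\mu\nu q_{\min}$. With $\rho=1-\mu\nu q_{\min}/4$, it follows that
\begin{equation}\label{eq:contr}
\E\Vert\bm F(U)-\bm F(V)\Vert^4\le\Vert U-V\Vert^2\,\E\Vert\bm F(U)-\bm F(V)\Vert^2\le(1-\mu\nu q_{\min})\Vert U-V\Vert^4\le\rho^4\Vert U-V\Vert^4.
\end{equation}

Let $\bm F,\bm F_1,\bm F_2,\dots$ be independent and identically distributed, and put $\bm Y_i=\bm F_1\circ\cdots\circ\bm F_i$. Then $\bm Y_i(U)$ has the law of the state reached from $U$ after $i$ blocks. Applying \eqref{eq:contr} conditionally $i$ times, and then \eqref{eq:move}, gives
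\begin{equation}
\Lf{\bm Y_i(U)-\bm Y_i(0)}\le\rho^i\Vert U\Vert,\qquad \Lf{\bm Y_{i+1}(0)-\bm Y_i(0)}\le\rho^i\Lf{\bm F_{i+1}(0)}\le C\mu\rho^i.
\end{equation}
So $\bm Y_i(U)$ converges in $L^4$ to a limit $\bm W$ that does not depend on $U$, which proves \eqref{eq:lim}. Summing the increments gives $\Lf{\bm W}\le C\mu/(1-\rho)=O(1)$. Finally, $\bm F$ is $1$-Lipschitz, so letting $i\to\infty$ in $\bm F(\bm Y_i(0))\eqd\bm Y_{i+1}(0)$ gives $\bm F(\bm W)\eqd\bm W$.

\section{Proof of Lemma~\ref{lem:cent}}\label{app:cent}

The orthogonal projection $\mathcal P=(I_K-\one\one^\top/K)\otimes I_M$ commutes with $\cA$. Let $\bm D=\mathcal P\bm W=\col\{\bm w_k-\bm c\}$. By the Perron--Frobenius theorem, the eigenvalue $1$ of $A$ is simple and all others have modulus less than one, so $\sigma=\Vert A-\one\one^\top/K\Vert<1$. With probability $\pi=\prod_kq_k>0$ all agents are active, and then $\bm A=A$. Since $\Vert\cA\Vert=1$ always and $\cA$ is independent of $\bm D$,
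\begin{equation}\label{eq:mix}
\Lf{\cA\bm D}\le\lambda\Lf{\bm D},
\end{equation}
where $\lambda=(1-\pi+\pi\sigma^4)^{1/4}<1$ does not depend on $\mu$. By stationarity,
\[
\bm D\eqd\mathcal P\bm F(\bm W)=\cA\bm D+\mathcal P\cA(\bm\Psi_T-\bm W).
\]
By \eqref{eq:move} and Lemma~\ref{lem:stat}, $\Lf{\bm\Psi_t-\bm W}=O(\mu)$ for all $t\le T$. Thus $\Lf{\bm D}\le\lambda\Lf{\bm D}+O(\mu)$, so $\Lf{\bm D}=O(\mu)$ and
\begin{equation}\label{eq:close}
\Lf{\bm\psi_{k,t}-\bm c}=O(\mu),\qquad 0\le t\le T.
\end{equation}
The combination step preserves centroids. The centroid of $\bm F(\bm W)$ is therefore $\bm c-\mu\bm g$, where
\[
\bm g=\frac1K\sum_{k=1}^K\sum_{t=1}^T\bm\theta_k\nabla Q_k(\bm\psi_{k,t-1};\bm x_{k,t}).
\]
Stationarity gives the first part of \eqref{eq:cent}. The second follows from \eqref{eq:close}, because the gradients are Lipschitz.

\section{Proof of Theorem~\ref{th:stab}}\label{app:stab}

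Put $m=\Lf{\bm c}$. Lemmas~\ref{lem:stat} and~\ref{lem:cent} give $m=O(1)$ and $\Lf{\bm g}=O(1)$. For any vectors $x,y$,
\begin{align*}
\Vert x-y\Vert^4&=\Vert x\Vert^4-4\Vert x\Vert^2x^\top y+2\Vert x\Vert^2\Vert y\Vert^2+(\Vert y\Vert^2-2x^\top y)^2\\
&\le\Vert x\Vert^4-4\Vert x\Vert^2x^\top y+10\Vert x\Vert^2\Vert y\Vert^2+2\Vert y\Vert^4.
\end{align*}
Take expectations with $x=\bm c$ and $y=\mu\bm g$. The terms $\E\Vert\bm c-\mu\bm g\Vert^4$ and $\E\Vert\bm c\Vert^4$ cancel by \eqref{eq:cent}, and the Cauchy--Schwarz inequality leaves
\[
\E\big[\Vert\bm c\Vert^2\bm c^\top\bm g\big]\le C(\mu m^2+\mu^3).
\]
On the left, replacing $\bm g$ by $\gh(\bm c)$ costs $O(\mu m^3)$ by H\"older's inequality. Conditioning on $\bm c$ then turns $\gh(\bm c)$ into $\nabla f(\bm c)$, and strong convexity gives $\bm c^\top\nabla f(\bm c)\ge T\nu q_{\min}\Vert\bm c\Vert^2$. As $m$ and $\mu$ are bounded,
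\[
m^4\le C(\mu m^3+\mu m^2+\mu^3)\le C(\mu m^2+\mu^2).
\]
The ratio $r=m^2/\mu$ thus satisfies $r^2\le C(r+1)$, so $m=O(\sqrt\mu)$. By Lemma~\ref{lem:cent}, $\Lf{\bm w_k}=O(\sqrt\mu)$ as well. Both limits now follow from \eqref{eq:lim} and Jensen's inequality.

\section{Proof of Theorem~\ref{th:trace}}\label{app:trace}

Let $H=\nabla^2f(0)=\frac TK\sum_\ell q_\ell H_\ell$. For all $w$,
\begin{equation}\label{eq:taylor}
\Vert\nabla f(w)-Hw\Vert\le C\Vert w\Vert^2.
\end{equation}
Inside the ball of Assumption~\ref{as:H}, this is the mean value inequality. Outside it, the left side is at most $2T\delta\Vert w\Vert$ and $\Vert w\Vert$ is bounded away from zero.

By \eqref{eq:cent}, the function $w^\top H^{-1}w$ has the same mean at $\bm c-\mu\bm g$ as at $\bm c$. That is,
\begin{equation}\label{eq:energy}
\E[\bm c^\top H^{-1}\bm g]=\frac\mu2\,\E[\bm g^\top H^{-1}\bm g].
\end{equation}
We evaluate both sides using $m=\Lf{\bm c}=O(\sqrt\mu)$. On the left, replace $\bm g$ by $\gh(\bm c)$, condition on $\bm c$, and apply \eqref{eq:taylor}:
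\[
\E[\bm c^\top H^{-1}\bm g]=\E[\bm c^\top H^{-1}\nabla f(\bm c)]+O(\mu m)=\E\Vert\bm c\Vert^2+O(m^3+\mu m)=\E\Vert\bm c\Vert^2+O(\mu^{3/2}).
\]
On the right, $\Lf{\bm g-\gh(0)}\le O(\mu)+T\delta m=O(\sqrt\mu)$ and $\gh(0)$ is bounded. The right side is therefore $\frac\mu2\Tr(H^{-1}\Gamma)+O(\mu^{3/2})$, where $\Gamma=\E[\gh(0)\gh(0)^\top]$. Since $\sum_\ell q_\ell b_\ell=0$,
\[
\gh(0)=\frac1K\sum_{\ell,t}\bm\theta_\ell\bm s_{\ell,t}-\frac TK\sum_\ell(\bm\theta_\ell-q_\ell)b_\ell.
\]
All summands are zero-mean and mutually uncorrelated, so
\begin{equation}\label{eq:cov}
\Gamma=\frac T{K^2}\sum_{\ell=1}^Kq_\ell\Big(R_\ell+T(1-q_\ell)b_\ell b_\ell^\top\Big).
\end{equation}
Thus $\E\Vert\bm c\Vert^2$ equals the right side of \eqref{eq:trace}. Lemma~\ref{lem:cent} gives $\E\Vert\bm w_k\Vert^2=\E\Vert\bm c\Vert^2+O(\mu m+\mu^2)$, and \eqref{eq:lim} completes the proof.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

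Consider the quadratic losses
\[
Q_k'(w;x)=\nabla Q_k(0;x)^\top w+\tfrac12w^\top H_kw.
\]
They satisfy Assumptions~\ref{as:Q} and~\ref{as:H}, and have the same $w^o$, $H_k$, $b_k$, and $R_k$ as the original losses. Let $\bm W'$ be their stationary state from Lemma~\ref{lem:stat}, and let $\bm e=-\bm W'$ be its error. Theorem~\ref{th:trace} gives the same leading term for both problems, so
\begin{equation}\label{eq:same}
\mathrm{MSD}=\frac1K\E\Vert\bm e\Vert^2+O(\mu^{3/2}).
\end{equation}

It remains to compute $\E\Vert\bm e\Vert^2$. With $\bm s_t=\col\{\bm s_{k,t}\}$, local step $t$ maps an error $e$ to $(I-\cM\mathcal H)e+\cM(\bm s_t-b)$. Hence
\begin{equation}\label{eq:lin}
\bm e\eqd\cB_T\bm e-\cL b+\sum_{t=0}^{T-1}\cL_t\bm s_{T-t}.
\end{equation}
By \eqref{eq:contr} for the quadratic losses, a product $\bm\Pi_n$ of $n$ independent copies of $\cB_T$ tends to zero in $L^4$. So $(\E\cB_T)^n=\E\bm\Pi_n$ and $\mathcal G^n=\E[\bm\Pi_n\otimes_b\bm\Pi_n]$ tend to zero, and both inverses exist.

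In \eqref{eq:lin}, the vector $\bm e$, the indicator vector, and the zero-mean noises $\bm s_1,\dots,\bm s_T$ are independent. Taking first moments gives $\E\bm e=\bar e$. Taking second moments gives
\begin{align*}
(I-\mathcal G)\,\E[\bm e\otimes_b\bm e]={}&\E[\cL\otimes_b\cL](b\otimes_b b)+\sum_{t=0}^{T-1}\E[\cL_t\otimes_b\cL_t]\bvec(\mathcal R)\\
&-\E[\cB_T\bar e\otimes_b\cL b]-\E[\cL b\otimes_b\cB_T\bar e].
\end{align*}
Multiply on the left by $\bvec(I)^\top(I-\mathcal G)^{-1}$. The last two terms contribute equally, because
\begin{equation}\label{eq:Sigma}
\bvec(I)^\top(I-\mathcal G)^{-1}(u\otimes_b v)=u^\top\Sigma v,\qquad \Sigma=\sum_{n\ge0}\E[\bm\Pi_n^\top\bm\Pi_n]=\Sigma^\top.
\end{equation}
We obtain $\E\Vert\bm e\Vert^2=z^\top\bvec(I)$, which together with \eqref{eq:same} proves \eqref{eq:main}.

\section{Examples for Remark~\ref{rem:corr}}\label{app:ex}

These examples are not used in the proofs above.

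\emph{(a)} Take $K=M=1$, $q_1=1$, and $Q_1(w;x)=(w-x)^2/2$ with data $\{-1,1\}$. For every $T$ the algorithm is $w\leftarrow(1-\mu)w+\mu x$. Its MSD is $\mu/(2-\mu)$, which is also the value of \eqref{eq:z}. The printed expression equals
\[
\frac{(1-(1-\mu)^T)^2}{1-(1-\mu)^{2T}}=\frac{T\mu}2+O(\mu^2),
\]
which is too large by the factor $T$.

\emph{(b)} Take $K=2$, $M=T=1$, $A=\frac12\one\one^\top$, and $(q_1,q_2)=(1,\frac12)$. Each agent has one sample, with $J_1(w)=w^2/2-w$ and $J_2(w)=w^2+2w$. Then $w^o=0$, $b=\col\{1,-2\}$, $\mathcal R=0$, and \eqref{eq:trace} gives $\mathrm{MSD}=\mu/8+O(\mu^{3/2})$. The pair $(\cB_1,\cL b)$ takes the two equally likely values
\[
\big(A\diag\{1-\mu,1-2\mu\},\ -\tfrac\mu2\one\big),\qquad \big(\diag\{1-\mu,1\},\ \col\{\mu,0\}\big).
\]
Inverting a $2\times2$ matrix gives $\mu(I-\E\cB_1)^{-1}=\frac12\one\one^\top+O(\mu)$. Hence $\bar e=O(\mu)$, whereas its printed counterpart is $\frac12\one+O(\mu)$.

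The matrix in \eqref{eq:Sigma} solves $\Sigma=I+\E[\cB_1^\top\Sigma\cB_1]$. With $s=\one^\top\Sigma\one/4$, this reads
\[
\Sigma_{11}=\frac{2+(1-\mu)^2s}{2-(1-\mu)^2},\qquad \Sigma_{12}=\frac{(1-\mu)(1-2\mu)s}{1+\mu},\qquad \Sigma_{22}=2+(1-2\mu)^2s.
\]
Summing the four entries gives $\mu s=\frac14+O(\mu)$, and then
\[
v=\E[\cB_1^\top\Sigma\cL b]=\frac\mu2\col\big\{(1-\mu)(\Sigma_{11}-s),\ \Sigma_{12}-(1-2\mu)s\big\}=\frac\mu4\col\{2,-1\}+O(\mu^2).
\]
The mean enters $\frac1Kz^\top\bvec(I)$ through the term $-v^\top\bar e$. Using the printed mean therefore changes the value by $-\mu/8+O(\mu^2)$, which cancels the entire leading term.

\begin{thebibliography}{99}
\bibitem{sayed} A. H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, no.~4--5, pp.~311--801, 2014.
\bibitem{chen} J. Chen and A. H. Sayed, ``On the learning behavior of adaptive networks---Part I: Transient analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, pp.~3487--3517, 2015.
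\bibitem{zhao} X. Zhao and A. H. Sayed, ``Asynchronous adaptation and learning over networks---Part II: Performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~4, pp.~827--842, 2015.
\bibitem{rys} E. Rizk, K. Yuan, and A. H. Sayed, ``Diffusion learning with partial agent participation and local updates,'' arXiv:2505.11307, 2025.
\bibitem{rysconf} E. Rizk, K. Yuan, and A. H. Sayed, ``Asynchronous diffusion learning with agent subsampling and local updates,'' in \emph{Proc. IEEE ICASSP}, 2024, arXiv:2402.05529.
\bibitem{pflug} G. Ch. Pflug, ``Stochastic minimization with constant step-size: Asymptotic laws,'' \emph{SIAM J. Control Optim.}, vol.~24, no.~4, pp.~655--666, 1986.
\bibitem{ddb} A. Dieuleveut, A. Durmus, and F. Bach, ``Bridging the gap between constant step size stochastic gradient descent and Markov chains,'' \emph{Ann. Statist.}, vol.~48, no.~3, pp.~1348--1382, 2020.
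\bibitem{cmm} Z. Chen, S. Mou, and S. T. Maguluri, ``Stationary behavior of constant stepsize SGD type algorithms: An asymptotic characterization,'' arXiv:2111.06328, 2021.
\bibitem{mangold} P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, ``Refined analysis of constant step size federated averaging and federated Richardson--Romberg extrapolation,'' in \emph{Proc. AISTATS}, 2025, arXiv:2412.01389.
\bibitem{versini} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.
\bibitem{df} P. Diaconis and D. Freedman, ``Iterated random functions,'' \emph{SIAM Rev.}, vol.~41, no.~1, pp.~45--76, 1999.
\bibitem{es} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol.~72, pp.~311--359, 2012.
\bibitem{fedvarp} D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, ``FedVARP: Tackling the variance due to partial client participation in federated learning,'' in \emph{Proc. UAI}, 2022, arXiv:2207.14130.
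\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}

\end{document}
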